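\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\pil}{\widetilde{\vartheta}_n}

\title{How much of the sample must be read twice to correct the projected stochastic gradient descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected stochastic gradient descent on the loglikelihood, with steps $i^{-r}$, is made efficient by one Fisher scoring step when $1/2<r<1$. This step reads the whole sample again. For any $0<r<1$, we study the estimators that use the iterates and gradients of the descent and only $m_n$ observations, whose indices are fixed in advance. In smooth, well-specified models under moment and stability conditions, we construct an efficient estimator if $r\geq 1/4$, even with $m_n=0$, or if $m_n/n^{1-4r}\to\infty$. In every other case, all estimators are inefficient at almost every parameter of a Gaussian regression model with known constant Fisher information and unknown covariate law. The optimal covariance in this model is obtained outside finitely many critical orders of $m_n$.
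\end{abstract}

\section{Introduction}

The stochastic gradient descent \cite{RM51} with steps $\gamma_i=i^{-r}$ converges at the slow rate $n^{r/2}$. For $1/2<r<1$, averaging its iterates restores asymptotic efficiency \cite{R88,PJ92}. In the same range, Brouste and Esstafa \cite{BE23} obtain efficiency by applying Le Cam's one-step procedure \cite{LeCam} to the last iterate. Their correction needs a second pass over all $n$ observations.

Less is known for $r\leq 1/2$. Lauand and Meyn \cite{LM24} bound the mean squared error of the average by a multiple of $\max(\gamma_n^2,1/n)$. For constant steps, the bias can be reduced by Richardson--Romberg extrapolation, which runs two descents \cite{DDB20,SBD24}. The closest lower bounds that we know are those of Belomestny, Naumov and Samsonov \cite{BNS26}, for $1/2<r<1$. They show that the bias of the average contributes $n^{1/2-r}$ to its Gaussian approximation error. Adapting a construction of Ni and Huo, they also bound from below the error of any estimator of the limit variance computed from one trajectory.

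In this paper, we determine how far the range of $r$ can be extended and the second pass shortened. The estimator sees the iterates and gradients of the descent, and $m_n$ observations with prescribed indices. It may use the likelihood function and the Fisher information, but not the dominating measure, which in a regression contains the law of the covariates. We show that efficiency in all the smooth, stable and well-specified models of Section~\ref{sec:main} is possible if and only if
\begin{equation}\label{eq:criterion}
r\geq \frac14 \qquad\text{or}\qquad \frac{m_n}{n^{1-4r}}\longrightarrow\infty .
\end{equation}
When \eqref{eq:criterion} fails, we give the exact worst-case loss, outside finitely many critical orders of $m_n$.

Two features of the likelihood explain the result. First, as pointed out in \cite{BE23}, the rescaled iterates have limit covariance $\frac12I_p$ in every model. The descent is thus a regression experiment with a universal design, in which the Taylor coefficients of the Kullback--Leibler divergence are nuisance parameters. Second, the cubic coefficients, which produce the usual threshold $1/2$, can be recovered from the second and third moments of the gradients by Bartlett's identity \cite{B53}. We show by an example that the coefficients of degree five cannot be recovered in any such way. They produce the threshold $1/4$.

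Estimating a root by least squares on a Robbins--Monro design is an idea found in \cite{FR90}. Our lower bound, like that of \cite{BNS26}, works with the likelihood of the trajectory. Its last step is the classical argument of H\'ajek and Le Cam (see \cite[Chapter 8]{vdV98}).

Section~\ref{sec:notations} describes the available information and the matrices that replace the Fisher information. The estimator and the results are in Section~\ref{sec:main}, the examples in Section~\ref{sec:ex}, and the proofs in the appendices.

\section{Notations}\label{sec:notations}

Let $X_1,\ldots,X_n$ be i.i.d.\ with density $f(\cdot,\vartheta)$ with respect to a $\sigma$-finite measure, where $\vartheta$ belongs to an open set $\Theta\subset\R^p$ and $p$ is fixed. Put $\ell=\log f$ and
$$
G(u)=\Es\left[\ell(X_1,\vartheta)-\ell(X_1,u)\right],\qquad
\mu_j(u)=\Es\left[\nabla\ell(X_1,u)^{\otimes j}\right],\quad j=1,2,3 .
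$$
Derivatives are taken with respect to $u$, and expectations under the true law. We write $\I=\mu_2(\vartheta)$ for the Fisher information, $|\cdot|$ for Euclidean norms, $\|x\|_*^2=x^\top\I^{-1}x$, and $\Longrightarrow$ for convergence in law.

Fix a compact box $K\subset\Theta$ with nonempty interior, a point $\vartheta_1\in K$ and $r\in(0,1)$. With $\Pi_K$ the projection onto $K$, the descent is
\begin{equation}\label{eq:SGD}
Y_i=\nabla\ell(X_i,\vartheta_i),\qquad
\vartheta_{i+1}=\Pi_K\left[\vartheta_i+\gamma_iY_i\right],\qquad \gamma_i=i^{-r}.
\end{equation}

\subsection{Corrections}

Let $S_n\subset\{1,\ldots,n\}$ be a deterministic set of cardinality $m_n\geq0$. A \emph{correction} is any measurable function $T_n$ of
\begin{equation}\label{eq:data}
(\vartheta_i,Y_i)_{1\leq i\leq n}\qquad\text{and}\qquad (X_i)_{i\in S_n}.
\end{equation}
This function may depend on $f$ and on the Fisher information function $u\mapsto\I(u)$, but not otherwise on the dominating measure. Its memory and computing time are unrestricted. We call it efficient if $\sqrt n(T_n-\vartheta)\Longrightarrow\mc N(0,\I^{-1})$.

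Weighted averages of the iterates are corrections with $m_n=0$. Up to the indexing of the iterates, the estimator of \cite{BE23} is the correction with $m_n=n$ given by
\begin{equation}\label{eq:OS}
\vartheta_n^*=\vartheta_n+\I(\vartheta_n)^{-1}\frac1n\sum_{i=1}^n\nabla\ell(X_i,\vartheta_n).
\end{equation}

\subsection{Reduced information}

Let $\xi\sim\mc N(0,\frac12I_p)$, let $U$ be uniform on $(0,1)$ and independent of $\xi$, and put $\zeta=U^{-r/2}\xi$. This variable describes $(\vartheta_i-\vartheta)/\sqrt{\gamma_n}$ at a uniformly chosen time $i\leq n$.

Let $\mc P_k$ be the space spanned by the monomials in $p$ variables of degrees $5,7,\ldots,2k+1$, with $\mc P_1=\{0\}$. An integer $k\geq1$ is \emph{admissible} if $k=1$ or $2kr<1$. For such $k$, the symmetric matrix $J_k$ is defined by
\begin{equation}\label{eq:J}
h^\top J_kh=\min_{P\in\mc P_k}\Es\,\big\|\I h-\nabla P(\zeta)\big\|_*^2,\qquad h\in\R^p .
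\end{equation}
It depends on the model only through $\I$, and $J_1=\I$.

\section{Correction with a short second pass}\label{sec:main}

We work under the following assumptions, which are stronger in smoothness, moments and stability than those of \cite{BE23}.

\begin{enumerate}
\item[B.1] The function $\ell(x,\cdot)$ is infinitely differentiable on $\Theta$. For every $j\geq1$, $\sup_{u\in K}|\nabla^j\ell(X_1,u)|$ has finite moments of all orders.
\item[B.2] The point $\vartheta$ is interior to $K$, and $\langle u-\vartheta,\nabla G(u)\rangle\geq c_0|u-\vartheta|^2$ on $K$ for some $c_0>0$.
\item[B.3] The first three Bartlett identities hold: $\Es[\nabla^jf(X_1,\vartheta)/f(X_1,\vartheta)]=0$ for $j=1,2,3$.
\end{enumerate}

The functions $G$ and $\mu_j$ are then smooth on $K$, $\mu_1=-\nabla G$, and $\nabla^2G(\vartheta)=\I$ is positive definite. If primes denote derivatives at $\vartheta$ in a direction $z$, the third identity reads $\Es[\ell'''+3\ell'\ell''+(\ell')^3]=0$. Since $\partial_z\mu_2(\vartheta)[z,z]=2\Es[\ell'\ell'']$, it gives
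\begin{equation}\label{eq:Bartlett}
\frac16\nabla^3G(\vartheta)[z,z,z]=\frac14\,\partial_z\mu_2(\vartheta)[z,z]+\frac16\,\mu_3(\vartheta)[z,z,z].
\end{equation}

Let $k$ be admissible, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $2(k+1)r\geq1$;
\item[(b)] $2(k+1)r<1$ and $m_n/n^{1-2(k+1)r}\to\infty$.
\end{enumerate}
Put $D=\max(2k+2,\lfloor1/r\rfloor)$, so that $(D+1)r>1$. Put $q=2k+3$ in case (a) and $q=2k+2$ in case (b). Let $\mc Q$ be spanned by the monomials of degree $d$ with $2\leq d\leq q$ and $d\neq3$. With $W_n=\{i: n/\log n<i\leq n\}$, the correction is built in three steps.

\begin{enumerate}
\item For $j=1,2,3$, let $\widehat\mu_j$ be the polynomial of degree at most $D$ fitted by least squares to $(\vartheta_i,Y_i^{\otimes j})_{i\in W_n}$. Let $\pil$ be a measurable minimizer of $|\widehat\mu_1|$ on $\{u\in K:|u-\vartheta_n|\leq\sqrt{\gamma_n}\log n\}$. Put $\widehat\I=\widehat\mu_2(\pil)$ and $z_i=\vartheta_i-\pil$.

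\item Put
$$
\widehat C(z)=\frac14\,\partial_z\widehat\mu_2(\pil)[z,z]+\frac16\,\widehat\mu_3(\pil)[z,z,z].
$$
In case (a), put $\widehat R=0$. In case (b), let $\widehat R(z)$ be the sum of the Taylor terms of degrees $q+1,\ldots,D+1$ of $z\mapsto-m_n^{-1}\sum_{i\in S_n}\ell(X_i,\pil+z)$.

\item Let $(\widehat s,\widehat P)$ minimize over $(s,P)\in\R^p\times\mc Q$ the sum
$$
\sum_{i\in W_n}\Big|\widehat\I^{-1/2}\Big(Y_i+\nabla(\widehat C+\widehat R)(z_i)-s-\nabla P(z_i)\Big)\Big|^2,
$$
and put
\begin{equation}\label{eq:est}
\vartheta_n^{(k)}=\pil+\widehat\I^{-1}\,\widehat s .
\end{equation}
\end{enumerate}

If a least squares solution is not unique, or $\widehat\I$ is not positive definite, we put $\vartheta_n^{(k)}=\vartheta_n$. Formula \eqref{eq:est} is a Fisher scoring step in which the mean score is fitted instead of being recomputed. In case (a) no observation is read again, and for known $n$ the procedure only needs a fixed number of running sums.

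\begin{theorem}\label{thm:upper}
Assume B.1--B.3. If $k$ is admissible and (a) or (b) holds, then
$$
\sqrt n\,\big(\vartheta_n^{(k)}-\vartheta\big)\Longrightarrow\mc N\big(0,J_k^{-1}\big).
$$
\end{theorem}

\begin{proof}
See Appendices~\ref{app:SGD} and~\ref{app:upper}.
\end{proof}

The next proposition measures the loss for $k\geq2$.

\begin{prop}\label{prop:J}
If $k\geq2$ is admissible, then $J_k$ and $\I-J_k$ are positive definite. If $r<1/4$ and $\I$ is a multiple of $I_p$, then
\begin{equation}\label{eq:eff}
J_2=\left(1-\frac{(p+2)(p+4)}{(p+6)(p+24)}\cdot\frac{1-4r}{(1-2r)^2}\right)\I .
\end{equation}
\end{prop}

\begin{proof}
See Appendix~\ref{app:J}.
\end{proof}

The main result is that this loss cannot be avoided. A \emph{loss function} is a bounded continuous even function $w:\R^p\to[0,\infty)$ with convex sublevel sets.

\begin{theorem}\label{thm:lower}
Fix $K$, a positive definite matrix $\I$, and $k\geq2$ with $2kr<1$. Consider the Gaussian regression model of Section~\ref{sec:model}, whose covariate law is indexed by $a$ in a finite-dimensional open ball $\mc A$. It satisfies B.1--B.3 for every $(\vartheta,a)\in\operatorname{int}K\times\mc A$, its function $f$ does not depend on $a$, and its Fisher information is identically $\I$.

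Suppose that $m_n/n^{1-2kr}\to\lambda\in[0,\infty)$ along a subsequence. Then there are positive definite matrices $J=J(\vartheta)$ such that, for every sequence of corrections $T_n$ and every loss function $w$,
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}\ \Es_{\vartheta,a}\,w\big(\sqrt n(T_n-\vartheta)\big)\ \geq\ \int w\,d\mc N(0,J^{-1})
\end{equation}
for Lebesgue almost every $(\vartheta,a)$. The matrix $\I-J$ is positive definite, and $J=J_k$ if $\lambda=0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}\label{cor:iff}
Fix $p$, $K$, $r$ and $(S_n)$. There is a correction that is efficient in every model satisfying B.1--B.3 if and only if \eqref{eq:criterion} holds.
\end{corollary}

\begin{proof}
Under \eqref{eq:criterion}, apply Theorem~\ref{thm:upper} with $k=1$. Otherwise $r<1/4$ and $m_n/n^{1-4r}$ has a finite limit along a subsequence. Apply Theorem~\ref{thm:lower} with $k=2$ and $w(x)=1-e^{-|x|^2}$. The bound $1-\det(I_p+2J^{-1})^{-1/2}$ is strictly larger than its value at $J=\I$.
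\end{proof}

\begin{remark}
The two theorems match whenever $k\geq2$ is admissible, $m_n=o(n^{1-2kr})$, and (a) or (b) holds. For $r<1/4$ and $m_n=0$, the optimal covariance in the model of Theorem~\ref{thm:lower} is therefore $J_k^{-1}$, with $k$ the largest integer smaller than $1/(2r)$. The index drops from $k$ to $k-1$ as $m_n$ crosses the order $n^{1-2kr}$. At these critical orders we prove inefficiency, but do not identify the optimal covariance.
\end{remark}

\begin{remark}
For the estimator \eqref{eq:OS} itself, the condition $r>1/2$ cannot be weakened. For the exponential law with rate $\vartheta$, the maximum likelihood estimator is $\widehat\vartheta_n=1/\overline X_n$, and
$$
\widehat\vartheta_n-\vartheta_n^*=\overline X_n\,(\vartheta_n-\widehat\vartheta_n)^2\geq0 .
$$
By Lemma~\ref{lem:SGD}(i)--(ii) below, $(\vartheta_n-\vartheta)^2/\gamma_n$ is uniformly integrable and its mean does not tend to zero. So, for $r\leq1/2$, $\sqrt n(\widehat\vartheta_n-\vartheta_n^*)$ does not tend to zero in probability. As this difference is nonnegative, the two normalized errors cannot have the same limit law.
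\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Gamma distribution}

Consider the Gamma model with unknown shape and rate used in \cite{BE23}. The variables $X_1$ and $\log X_1$ have all moments, and $\nabla^2G(u)=\I(u)$ is continuous and positive definite. Hence B.1--B.3 hold for every box $K\subset(0,\infty)^2$ with $\vartheta$ in its interior. The estimator $\vartheta_n^{(1)}$ is efficient in one pass for all $1/4\leq r<1$. Theorem~\ref{thm:lower} makes no assertion about this particular model.

\subsection{A least favorable regression}\label{sec:model}

The regression function is made of plane curves traversed at unit speed. The unit speed fixes the Fisher information, and the covariate sets the curvatures.

Let $\Theta$ be a bounded open box containing $K$. By polarization, the $d$-th powers of linear forms span the homogeneous polynomials of degree $d$. Choose $v_1,\ldots,v_N\in\R^p$ such that the powers $\langle v_j,\cdot\rangle^d$ span this space for each $d\leq2k+1$. After applying an invertible linear map to all the $v_j$, we may assume that
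$$
\sum_{j=1}^Nv_jv_j^\top=\I .
$$
Put $\sigma=\max_j\sup_{u\in\Theta}|\langle v_j,u\rangle|$ and $\kappa=1/(2\sigma)$. Let $\mc V$ be the space of $N$-tuples $b=(b_1,\ldots,b_N)$ of real polynomials in one variable of degree at most $2k-3$, identified with their coefficients. The set
$$
\mc B=\{b\in\mc V:\ \kappa^2/4<b_j<\kappa^2\text{ on }[-\sigma,\sigma]\text{ for all }j\}
$$
is nonempty, open, bounded and convex. For $b\in\mc B$, define $F_b:\Theta\to\mathbb C^N=\R^{2N}$ by
$$
F_b(u)_j=\int_0^{\langle v_j,u\rangle}\exp\left(\mathrm i\int_0^t\sqrt{b_j(s)}\,ds\right)dt .
$$
Choose an open ball $\mc A\subset\mc V$ and a probability density $g$ on $\mc V$ such that $\sqrt g$ is smooth with compact support and $\overline{\mc A}+\operatorname{supp}g\subset\mc B$. An observation is $X=(B,Z)$, where
\begin{equation}\label{eq:model}
B\ \text{has density}\ g(\cdot-a),\qquad Z\mid B\ \sim\ \mc N\big(F_B(\vartheta),I_{2N}\big).
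\end{equation}
As usual in regression, $f$ is the conditional density of $Z$. The dominating measure is $g(b-a)\,db\,dz$. Neither the descent, nor \eqref{eq:OS}, nor the maximum likelihood estimator involves $a$. A correction in this model is simply any statistic computed from \eqref{eq:data}, when everything is known except $(\vartheta,a)$.

Table~\ref{tab:eff} evaluates \eqref{eq:eff}. The loss is small for a scalar parameter and becomes large with the dimension.

\begin{table}[ht]
\centering
\begin{tabular}{lrrrr}
\hline
 & $p=1$ & $p=2$ & $p=10$ & $p=100$\\
\hline
$r=1/5$ & 0.952 & 0.936 & 0.828 & 0.552\\
$r=1/6$ & 0.936 & 0.913 & 0.768 & 0.395\\
\hline
\end{tabular}
\caption{Optimal asymptotic efficiency in model \eqref{eq:model} with $k=2$, $\I=I_p$ and $m_n=o(n^{1-4r})$.}\label{tab:eff}
\end{table}

\section{Conclusion}

Under B.1--B.3, the second pass of the one-step correction can be removed for $r\geq1/4$. For $r<1/4$, it can be restricted to any prescribed subsample whose size is of larger order than $n^{1-4r}$. Neither threshold can be improved in general, even with a known constant Fisher information.

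The results are asymptotic, in fixed dimension. The lower bound does not cover subsamples selected after looking at the trajectory, nor estimators that know the law of the covariates.

\appendix

\section{The design generated by the descent}\label{app:SGD}

Put $\mc F_i=\sigma(X_1,\ldots,X_i)$, $\beta=\frac12\min(r,1-r)$ and
$$
\Delta_i=\vartheta_i-\vartheta,\qquad x_i=\Delta_i/\sqrt{\gamma_i},\qquad y_i=\Delta_i/\sqrt{\gamma_n},\qquad\varepsilon_i=Y_i-\mu_1(\vartheta_i).
$$
Given $\mc F_{i-1}$, the variable $\varepsilon_i$ is centered, has covariance $\I+O(|\Delta_i|)$, and has uniformly bounded moments of each order. We write $\tO(a_n)$ for a quantity that is $O_P(n^\epsilon a_n)$ for every $\epsilon>0$. For a polynomial $P$, put
$$
\langle P\rangle_n=\int_{1/\log n}^1\Es P(t^{-r/2}\xi)\,dt .
$$
The next lemma uses standard tools. Bounds such as (i) are also in \cite{LM24}.

\begin{lemma}\label{lem:SGD}
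Under B.1--B.3, for every integer $j\geq1$ and every polynomial $P$,
\begin{enumerate}
\item[(i)] $\sup_i\Es|x_i|^{2j}<\infty$;
\item[(ii)] $\Es\big|\sum_{i\leq n}(P(x_i)-\Es P(\xi))\big|=O(n^{1-\beta})$;
\item[(iii)] $\max_{i\in W_n}|y_i|=\tO(1)$ and $n^{-1}\sum_{i\in W_n}P(y_i)=\langle P\rangle_n+\tO(n^{-\beta})$.
\end{enumerate}
\end{lemma}

\paragraph{Moments:}
The projection gives $|\Delta_{i+1}|\leq|\Delta_i+\gamma_iY_i|$. By Taylor's formula,
$$
|\Delta_{i+1}|^{2j}\leq|\Delta_i|^{2j}+2j\gamma_i|\Delta_i|^{2j-2}\langle\Delta_i,Y_i\rangle+C\big(\gamma_i^2|\Delta_i|^{2j-2}|Y_i|^2+\gamma_i^{2j}|Y_i|^{2j}\big).
$$
Suppose that (i) holds for $j-1$, which is trivial when $j=1$. By B.2, $u_i=\Es|\Delta_i|^{2j}$ satisfies
$$
u_{i+1}\leq(1-2jc_0\gamma_i)u_i+C\gamma_i^{j+1}.
$$
For large $i$, we have $2jc_0\gamma_i\leq1$ and, since $r<1$, $\gamma_{i+1}^j\geq(1-jc_0\gamma_i)\gamma_i^j$. The bound $u_i\leq A\gamma_i^j$ then passes from $i$ to $i+1$ if $Ajc_0\geq C$. It holds for the first indices if $A$ is large, because $K$ is bounded. This proves (i).

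\paragraph{Averages:}
The difference $\vartheta_{i+1}-\vartheta_i-\gamma_iY_i$ has norm at most $\gamma_i|Y_i|$. It vanishes unless $|\Delta_i|+\gamma_i|Y_i|\geq\operatorname{dist}(\vartheta,\partial K)$. By (i), each of its moments decays faster than any power of $i$. Moreover $\gamma_i/\gamma_{i+1}=1+O(1/i)$ and $\mu_1(\vartheta_i)=-\I\Delta_i+O(|\Delta_i|^2)$. Hence, with a remainder measured in any $L^j$ norm,
$$
x_{i+1}-x_i=\sqrt{\gamma_i}\,\varepsilon_i-\gamma_i\I x_i+O(\gamma_i^{3/2}+1/i).
$$
For a polynomial $Q$, put $\mc LQ(x)=-\langle\I x,\nabla Q(x)\rangle+\frac12\operatorname{tr}(\I\nabla^2Q(x))$. Taylor's formula gives, in $L^2$,
$$
Q(x_{i+1})-Q(x_i)=\gamma_i\mc LQ(x_i)+M_i+O(\gamma_i^{3/2}+1/i),
$$
where the $M_i$ are martingale differences with $\Es M_i^2=O(\gamma_i)$. Divide by $\gamma_i$ and sum. In $L^1$, the left-hand side is $O(n^r)$ by summation by parts, the martingale is $O(n^{(1+r)/2})$, and the remainder is $O(n^{1-r/2}+n^r)$. Thus $\Es|\sum_{i\leq n}\mc LQ(x_i)|=O(n^{1-\beta})$.

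In an eigenbasis of $\I$, the first part of $\mc L$ multiplies each nonconstant monomial by a nonzero number, and the second part lowers the degree. By induction on the degree, every polynomial is of the form $P=\mc LQ+c$. Gaussian integration by parts gives $\Es\mc LQ(\xi)=0$, so $c=\Es P(\xi)$. This proves (ii).

Finally, $y_i=(n/i)^{r/2}x_i$, and $n/i\leq\log n$ on $W_n$. The first part of (iii) follows from (i) and a union bound. For $P$ homogeneous of degree $d$, the weights $(n/i)^{dr/2}$ are monotone and bounded on $W_n$ by a power of $\log n$. Summation by parts in (ii), and comparison of the sum of the weights with the integral, give the second part. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

All sums over $i$ are taken over $W_n$.

\paragraph{Preliminary estimators:}
A polynomial fit does not depend on the basis, so we analyze it with the vector $\phi(y)$ of monomials of degree at most $D$ in $y=(u-\vartheta)/\sqrt{\gamma_n}$. By Lemma~\ref{lem:SGD}, the Gram matrix $n^{-1}\sum\phi(y_i)\phi(y_i)^\top$ equals $\langle\phi\phi^\top\rangle_n+o_P(1)$. The part $t\in[1/2,1]$ of the integral is a fixed positive definite matrix, so the inverse of the Gram matrix is $O_P(1)$.

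The response $Y_i^{\otimes j}$ is the sum of three terms. The first is the Taylor polynomial of degree $D$ of $\mu_j$ at $\vartheta$, evaluated at $\vartheta_i$. The second is a remainder that is $\tO(\gamma_n^{(D+1)/2})$ uniformly in $i$. The third is a martingale difference with bounded conditional variance. Since $(D+1)r>1$, the fitted coefficients differ from the Taylor coefficients, in the basis $\phi$, by $\tO(n^{-1/2})$. Therefore, uniformly on $\{u\in K:|u-\vartheta|\leq2\sqrt{\gamma_n}\log n\}$,
\begin{equation}\label{eq:fit}
\widehat\mu_j-\mu_j=\tO(n^{-1/2}),\qquad\nabla(\widehat\mu_j-\mu_j)=\tO\big((n\gamma_n)^{-1/2}\big).
\end{equation}
With probability tending to one, $|\vartheta_n-\vartheta|\leq\sqrt{\gamma_n}\log n$. On this event $\pil$ lies in the above set, and $|\widehat\mu_1(\pil)|\leq|\widehat\mu_1(\vartheta)|$. Since $\mu_1(\vartheta)=0$ and $|\mu_1(u)|\geq c_0|u-\vartheta|$, we obtain
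\begin{equation}\label{eq:pilot}
\pil-\vartheta=\tO(n^{-1/2}),\qquad\widehat\I-\I=\tO(n^{-1/2}).
\end{equation}
In particular, $\max_{i\in W_n}|z_i|=\tO(\sqrt{\gamma_n})$.

\paragraph{Regression equation:}
Let $G_d(z)$ be the Taylor term of degree $d$ of $G(\pil+z)$, and put $P_n=-(G_2+\sum_{d=4}^qG_d)\in\mc Q$. Then
$$
Y_i+\nabla(\widehat C+\widehat R)(z_i)=\mu_1(\pil)+\nabla P_n(z_i)+\varepsilon_i+e_i,
$$
where
$$
e_i=\nabla(\widehat C-G_3)(z_i)+\nabla\Big(\widehat R-\sum_{d=q+1}^{D+1}G_d\Big)(z_i)+O(|z_i|^{D+1}).
$$
By \eqref{eq:Bartlett}, \eqref{eq:fit} and \eqref{eq:pilot}, the coefficients of $\widehat C-G_3$ are $\tO((n\gamma_n)^{-1/2})$. So the first term is $\tO(\sqrt{\gamma_n/n})$, and the third is $\tO(\gamma_n^{(D+1)/2})$. Both are $o_P(n^{-1/2})$ uniformly in $i$.

In case (a), $q=D+1$ and the second term is zero. In case (b), the subsample means of $\nabla^d\ell(X_i,\vartheta)$ are within $O_P(m_n^{-1/2})$ of their expectations. By B.1, replacing $\vartheta$ by $\pil$ adds $O_P(|\pil-\vartheta|)$. As $K$ is bounded, the second term is at most
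$$
\big(O_P(m_n^{-1/2})+\tO(n^{-1/2})\big)\,|z_i|^{2k+2}.
$$
Since $2(k+1)r<1$, Lemma~\ref{lem:SGD}(i) and \eqref{eq:pilot} give $n^{-1}\sum|z_i|^{4k+4}=O_P(\gamma_n^{2k+2})$. Condition (b) says that $\gamma_n^{2k+2}/m_n=o(1/n)$. In both cases, therefore,
\begin{equation}\label{eq:resid}
\frac1n\sum|e_i|^2=o_P(1/n).
\end{equation}

\paragraph{Expansion of the intercept:}
Let $\Phi(y)$ be the matrix whose first $p$ columns form $I_p$ and whose other columns are the gradients of the monomials spanning $\mc Q$. This space is invariant under dilations, so Step~3 is a weighted regression on $\Phi(\widetilde y_i)$, where $\widetilde y_i=z_i/\sqrt{\gamma_n}$. The difference $\widetilde y_i-y_i$ does not depend on $i$ and is $\tO(n^{-\beta})$. By Lemma~\ref{lem:SGD},
$$
\widehat\Gamma_n:=\frac1n\sum\Phi(\widetilde y_i)^\top\widehat\I^{-1}\Phi(\widetilde y_i)=\Gamma_n+\tO(n^{-\beta}),\qquad\Gamma_n:=\langle\Phi^\top\I^{-1}\Phi\rangle_n .
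$$
The columns of $\Phi$ are linearly independent vector fields, so $\Gamma_n^{-1}$ is bounded, as before. Least squares is an orthogonal projection. Hence the contribution of $(e_i)$ to the fitted coefficients has squared norm at most $|\widehat\Gamma_n^{-1}|\,n^{-1}\sum e_i^\top\widehat\I^{-1}e_i$, which is $o_P(1/n)$ by \eqref{eq:resid}.

For every polynomial $P$, the martingale sum $n^{-1/2}\sum P(y_i)\varepsilon_i$ is $\tO(1)$. Expanding $\Phi(\widetilde y_i)$ in powers of the common shift $\widetilde y_i-y_i$ gives
$$
\frac1{\sqrt n}\sum\Phi(\widetilde y_i)^\top\widehat\I^{-1}\varepsilon_i=\frac1{\sqrt n}\sum\Phi(y_i)^\top\I^{-1}\varepsilon_i+\tO(n^{-\beta}).
$$
If $A_n$ denotes the first $p$ rows of $\Gamma_n^{-1}$, it follows that
\begin{equation}\label{eq:lin}
\sqrt n\big(\widehat s-\mu_1(\pil)\big)=\frac1{\sqrt n}\sum A_n\Phi(y_i)^\top\I^{-1}\varepsilon_i+o_P(1).
\end{equation}
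The martingale on the right has predictable covariance $\Sigma_n+o_P(1)$, where $\Sigma_n=A_n\Gamma_nA_n^\top$ is the upper left $p\times p$ block of $\Gamma_n^{-1}$. The fourth moments of its increments sum to $O((\log n)^C/n)$.

\paragraph{Limit covariance:}
By the Schur complement formula,
$$
h^\top\I\Sigma_n^{-1}\I h=\min_{P\in\mc Q}H_n(P),\qquad H_n(P)=\big\langle\|\I h-\nabla P\|_*^2\big\rangle_n .
$$
The gradient of the even part of $P$ is odd, and so is orthogonal to the other terms by the symmetry of $\xi$. We may thus restrict to odd $P$, that is, to $\mc P_{k+1}$ in case (a) and to $\mc P_k$ in case (b).

On this finite-dimensional space, the functions $H_n$ are continuous and coercive, and increase to $H_\infty(P)=\Es\|\I h-\nabla P(\zeta)\|_*^2\in[0,\infty]$. Their minimizers are bounded, because $\min H_n\leq H_\infty(0)<\infty$. A limit point $P$ of the minimizers satisfies $H_j(P)\leq\lim_n\min H_n$ for every $j$. Hence $\min H_n\to\min H_\infty$.

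In case (a), if $P$ has a nonzero term of degree $2k+3$, the integrand of $H_\infty(P)$ is of exact order $t^{-2(k+1)r}$ as $t\to0$. Then $H_\infty(P)=\infty$. In both cases, the minimum is therefore $h^\top J_kh$, and $\I^{-1}\Sigma_n\I^{-1}\to J_k^{-1}$.

By \eqref{eq:pilot}, $\pil-\vartheta+\widehat\I^{-1}\mu_1(\pil)=\tO(1/n)$, so that
$$
\sqrt n\big(\vartheta_n^{(k)}-\vartheta\big)=\widehat\I^{-1}\sqrt n\big(\widehat s-\mu_1(\pil)\big)+o_P(1).
$$
The martingale central limit theorem \cite[Corollary 3.1]{HH80}, applied to \eqref{eq:lin}, ends the proof. \qed

\section{Proof of Proposition~\ref{prop:J}}\label{app:J}

The expectation in \eqref{eq:J} is finite because $2kr<1$. It is a positive definite quadratic form in $(h,P)$, because $\zeta$ has full support and $\nabla P(0)=0$. So $J_k$ is positive definite. For $h\neq0$ and $P(x)=\epsilon\langle h,x\rangle^5$, the expectation equals
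\begin{equation}\label{eq:strict}
h^\top\I h-10\,\epsilon\,|h|^2\,\Es\langle h,\zeta\rangle^4+O(\epsilon^2),
\end{equation}
which is smaller than $h^\top\I h$ for small $\epsilon>0$.

Let now $k=2$ and let $\I$ be a multiple of $I_p$. By scaling, take $\I=I_p$. The minimizer is unique and linear in $h$, so it equals $\langle h,E(x)\rangle$ for a map $E$ that is homogeneous of degree five. By uniqueness, $E$ commutes with all orthogonal maps. Hence $E(x)$ is a constant multiple of $|x|^4x$. For $P(x)=x_1|x|^4$,
$$
\Es\,\partial_1P(\zeta)=\Big(1+\frac4p\Big)\Es|\zeta|^4,\qquad\Es|\nabla P(\zeta)|^2=\Big(1+\frac{24}p\Big)\Es|\zeta|^8,
$$
and
$$
\Es|\zeta|^4=\frac{p(p+2)}{4(1-2r)},\qquad\Es|\zeta|^8=\frac{p(p+2)(p+4)(p+6)}{16(1-4r)}.
$$
For a unit vector $h$, the minimum is $1-(\Es\,\partial_1P(\zeta))^2/\Es|\nabla P(\zeta)|^2$. This gives \eqref{eq:eff}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

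Limits are taken along the subsequence of the statement. In particular, $m_n=o(n)$.

\paragraph{The score:}
The Jacobian of $F_b$ satisfies $\dot F_b(u)^\top\dot F_b(u)=\sum_jv_jv_j^\top=\I$. Given $B=b$, the score $\dot F_b(u)^\top(Z-F_b(u))$ is therefore Gaussian with covariance $\I$. With $s_j=\langle v_j,\vartheta\rangle$ and $u_j=\langle v_j,u\rangle$, its mean is
\begin{equation}\label{eq:nu}
\nu(b,\vartheta,u)=\dot F_b(u)^\top\big(F_b(\vartheta)-F_b(u)\big)
=-\sum_jv_j\int_{s_j}^{u_j}\cos\Big(\int_t^{u_j}\sqrt{b_j}\Big)dt .
\end{equation}
In particular, the Fisher information is $\I$ at every parameter. The argument of the cosine is at most $2\sigma\kappa=1$ in absolute value, so
$$
-\langle u-\vartheta,\nu(b,\vartheta,u)\rangle\geq\tfrac12(u-\vartheta)^\top\I(u-\vartheta).
$$
This gives B.2. Each derivative of $F_b$ is bounded uniformly in $b\in\mc B$ and $u\in\Theta$. This gives B.1, and allows differentiation of the Gaussian density under the integral, which gives B.3.

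We need two derivatives of $\nu$. The remainders below are uniform in $b$, $\vartheta$ and $u$. First,
\begin{equation}\label{eq:dtheta}
\partial_\vartheta\nu=\dot F_b(u)^\top\dot F_b(\vartheta)=\I+O(|u-\vartheta|).
\end{equation}
Second, for odd $d$ with $5\leq d\leq2k+1$, let $\psi_{j,d}\in\mc V$ have $j$-th component $s\mapsto(s-s_j)^{d-4}$ and all other components zero. The derivative of \eqref{eq:nu} with respect to $b$ in this direction is
$$
v_j\int_{s_j}^{u_j}\sin\Big(\int_t^{u_j}\sqrt{b_j}\Big)\left(\int_t^{u_j}\frac{(s-s_j)^{d-4}}{2\sqrt{b_j(s)}}\,ds\right)dt .
$$
To leading order, the two factors $\sqrt{b_j(s_j)}$ cancel. The derivative thus equals
\begin{equation}\label{eq:db}
\nabla P_{j,d}(u-\vartheta)+O(|u-\vartheta|^d),\qquad P_{j,d}(x)=\frac{c_d}d\langle v_j,x\rangle^d,
\end{equation}
where the constant
$$
c_d=\frac1{2(d-3)}\int_0^1(1-t)(1-t^{d-3})\,dt
$$
is positive and does not depend on $b$. Fix a set $\Lambda$ of pairs $(j,d)$ for which the $P_{j,d}$ form a basis of $\mc P_k$.

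\paragraph{A more informative experiment:}
Write $\eta=(\vartheta,a)\in\Omega=\operatorname{int}K\times\mc A$ and $B_i=a+V_i$. Let $Q_{n,\eta}$ be the law of $(O_1,\ldots,O_n)$, where
$$
O_i=X_i\quad\text{for }i\in S_n,\qquad O_i=(V_i,Y_i)\quad\text{for }i\notin S_n .
$$
By \eqref{eq:SGD}, the data \eqref{eq:data} are a function of $(O_i)$, and this function does not depend on $\eta$. It is therefore enough to prove \eqref{eq:lower} for statistics of $(O_i)$. For $i\notin S_n$, given the past, $V_i$ has density $g$ and
$$
Y_i=\nu(a+V_i,\vartheta,\vartheta_i)+\chi_i,
$$
where $\chi_i\sim\mc N(0,\I)$ is independent of $V_i$ and of the past.

\paragraph{Local asymptotic normality:}
Fix $\eta\in\Omega$ and $\omega=(h,t)\in\R^p\times\R^\Lambda$. Define $\Upsilon_{n,\omega}(\eta)=(\vartheta',a')$ by
$$
\vartheta'=\vartheta+\frac h{\sqrt n},\qquad
a'=a+\sum_{(j,d)\in\Lambda}\frac{t_{j,d}}{\sqrt{n\gamma_n^{d-1}}}\,\psi_{j,d}.
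$$
Since $(d-1)r\leq2kr<1$, this point tends to $\eta$. Let $L_n(\omega)$ be the density, with respect to $Q_{n,\eta}$, of the absolutely continuous part of $Q_{n,(\vartheta',a')}$. Put $L_n(\omega)=0$ if $(\vartheta',a')\notin\Omega$. We expand $\log L_n(\omega)$ under $Q_{n,\eta}$.

An index $i\notin S_n$ contributes $\delta_i^\top\I^{-1}\chi_i-\frac12\|\delta_i\|_*^2$, where
$$
\delta_i=\nu(a'+V_i,\vartheta',\vartheta_i)-\nu(a+V_i,\vartheta,\vartheta_i).
$$
Define the matrix $\Psi(y)$ by $\Psi(y)\omega=\I h+\sum_\Lambda t_{j,d}\nabla P_{j,d}(y)$. Integrating \eqref{eq:db} from $a$ to $a'$, and then \eqref{eq:dtheta} from $\vartheta$ to $\vartheta'$, gives
$$
\big|\sqrt n\,\delta_i-\Psi(y_i)\omega\big|\leq C\Big(n^{-1/2}+|\Delta_i|\big(1+|y_i|^{2k}\big)\Big).
$$
By Lemma~\ref{lem:SGD}(i) and $2kr<1$,
\begin{equation}\label{eq:LANrem}
\frac1n\sum_{i\notin S_n}\Es\big|\sqrt n\,\delta_i-\Psi(y_i)\omega\big|^2\leq\frac Cn\sum_{i\leq n}(n/i)^{2kr}\gamma_i\longrightarrow0 .
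\end{equation}
In the same way, every deterministic set $S\subset\{1,\ldots,n\}$ satisfies
$$
\frac1n\sum_{i\in S}\Es|\Psi(y_i)|^2\leq C\,(|S|/n)^{1-2kr}.
$$
We may thus add or remove $o(n)$ indices in the sums involving $\Psi(y_i)$. Lemma~\ref{lem:SGD}(iii) then gives, in probability,
\begin{equation}\label{eq:LANinfo}
\frac1n\sum_{i\notin S_n}\Psi(y_i)^\top\I^{-1}\Psi(y_i)\longrightarrow\Xi_0:=\Es\big[\Psi(\zeta)^\top\I^{-1}\Psi(\zeta)\big].
\end{equation}
The matrix $\Xi_0$ is positive definite, as in Appendix~\ref{app:J}. By \eqref{eq:LANrem} and \eqref{eq:LANinfo}, the indices outside $S_n$ contribute
$$
\omega^\top\frac1{\sqrt n}\sum_{i\in W_n\setminus S_n}\Psi(y_i)^\top\I^{-1}\chi_i-\frac12\omega^\top\Xi_0\omega+o_P(1).
$$

Consider now the indices in $S_n$. The conditional densities of the responses contribute $O_P(\sqrt{m_n/n})=o_P(1)$. The covariates form a sample of size $m_n$ from the location family of $g$, which is differentiable in quadratic mean. Moreover,
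$$
\sqrt{m_n}\,(a'-a)\longrightarrow\sqrt\lambda\sum_{j:\,(j,2k+1)\in\Lambda}t_{j,2k+1}\,\psi_{j,2k+1}=:Mt .
$$
If $\lambda=0$, the Hellinger distance between the two laws of this sample tends to zero, and its contribution is $o_P(1)$. If $\lambda>0$, let $\dot g=-\nabla\log g$ and $I_g=\Es[\dot g(V_1)\dot g(V_1)^\top]$. The local asymptotic normality of such families \cite[Theorem 7.2]{vdV98} gives the contribution
$$
(Mt)^\top\frac1{\sqrt{m_n}}\sum_{i\in S_n}\dot g(V_i)-\frac12(Mt)^\top I_g\,Mt+o_P(1).
$$

The two linear terms are sums of $(\mc F_i)$-martingale differences over disjoint sets of indices, so their predictable covariances add. Lindeberg's condition holds for the first by a fourth moment bound on $W_n$. It holds for the second because its terms are i.i.d.\ and square integrable. We conclude that, for some $N_n$ not depending on $\omega$,
\begin{equation}\label{eq:LAN}
L_n(\omega)=\widetilde L_n(\omega)+o_P(1),\qquad
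\widetilde L_n(\omega)=e^{\omega^\top N_n-\frac12\omega^\top\Xi\omega},\qquad N_n\Longrightarrow\mc N(0,\Xi),
\end{equation}
where $\omega^\top\Xi\omega=\omega^\top\Xi_0\omega+(Mt)^\top I_gMt$.

Define $J$ by $h^\top Jh=\min_t\omega^\top\Xi\omega$. Then $J^{-1}$ is the upper left block of $\Xi^{-1}$, and $J=J_k$ if $\lambda=0$. The additional term is quadratic in $t$, so it only changes the $O(\epsilon^2)$ in \eqref{eq:strict}. Hence $\I-J$ is positive definite for every finite $\lambda$.

\paragraph{Local Bayes risk:}
Put $R_n(\eta)=\Es_\eta w(\sqrt n(T_n-\vartheta))$ on $\Omega$, and $R_n=0$ outside. Let $\pi_\tau=\mc N(0,\tau I)$ be a prior on $\omega$. Let $C_\tau$ be the upper left $p\times p$ block of $(\Xi+I/\tau)^{-1}$, and put $\rho_\tau(\eta)=\int w\,d\mc N(0,C_\tau)$. For $A>0$,
$$
\int R_n(\Upsilon_{n,\omega}\eta)\,d\pi_\tau(\omega)\geq\Es_\eta\Big[\mathbf 1_{\{|N_n|\leq A\}}\int w\big(\sqrt n(T_n-\vartheta)-h\big)L_n(\omega)\,d\pi_\tau(\omega)\Big].
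$$
On the event $\{|N_n|\leq A\}$, we have $(\widetilde L_n-L_n)_+\leq e^{A|\omega|}$. By \eqref{eq:LAN} and dominated convergence, the inequality remains true up to $o(1)$ with $\widetilde L_n$ in place of $L_n$.

The measure $\widetilde L_n\,d\pi_\tau$ is proportional to a Gaussian law under which $h$ has covariance $C_\tau$. Anderson's lemma \cite[Lemma 8.5]{vdV98} states that translating a centered Gaussian law cannot decrease the integral of $w$. The inner integral is therefore at least $\rho_\tau(\eta)\int\widetilde L_n\,d\pi_\tau$. Finally, by \eqref{eq:LAN}, $\Es_\eta[\mathbf 1_{\{|N_n|\leq A\}}\int\widetilde L_n\,d\pi_\tau]$ tends to $1$ when $n\to\infty$ and then $A\to\infty$. Thus
\begin{equation}\label{eq:Bayes}
\liminf_n\int R_n(\Upsilon_{n,\omega}\eta)\,d\pi_\tau(\omega)\geq\rho_\tau(\eta),\qquad\eta\in\Omega .
\end{equation}

\paragraph{Almost every parameter:}
The map $\Upsilon_{n,\omega}$ translates $\vartheta$, and translates $a$ by a polynomial function of $\vartheta$. It is a bijection that preserves Lebesgue measure, and it tends to the identity uniformly on bounded sets. Let $E\subset\Omega$ be a Borel set. Approximating $E$ by a compact subset and an open superset shows that the measure of $\Upsilon_{n,\omega}(E)\triangle E$ tends to zero. Since $R_n$ is uniformly bounded,
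$$
\int_E\int R_n(\Upsilon_{n,\omega}\eta)\,d\pi_\tau(\omega)\,d\eta-\int_ER_n(\eta)\,d\eta\longrightarrow0 .
$$
By \eqref{eq:Bayes} and the two forms of Fatou's lemma,
$$
\int_E\limsup_nR_n\ \geq\ \limsup_n\int_ER_n\ \geq\ \int_E\rho_\tau .
$$
As $E$ is arbitrary, $\limsup_nR_n\geq\rho_\tau$ almost everywhere. Letting $\tau\to\infty$ along the integers gives $C_\tau\to J^{-1}$, and \eqref{eq:lower} follows. \qed

\end{document}
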